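\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}

\title{Harmonic Decomposition of Kernel Matrices via Parseval's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the result of Ryan and Damle that an isotropic kernel matrix can be approximated in linear time by a hyperspherical harmonic expansion followed by a data-dependent compression. An even power of the distance is the spherical average of a power of a linear form. The binomial theorem and Parseval's identity then produce the whole expansion, with each coefficient given by a single product. The error estimate follows from the Cauchy--Schwarz inequality, and the running time from a table of power sums. We recover the same factorization at the same cost, and the compression term in the error bound improves by a factor of $\sqrt N$ for $N$ data points.
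\end{abstract}

\section{Introduction}
Many learning algorithms, including kernel ridge regression and Gaussian process regression, spend most of their time multiplying vectors by a matrix
\[
K_{ij}=\kappa(\|x_i-y_j\|),\qquad x_i,y_j\in\R^d,\quad 1\le i,j\le N.
\]
Each product costs order $N^2$ operations. An approximation $K\approx UV^T$ whose factors have $r$ columns lowers this to order $Nr$, so one would like to find $U$ and $V$ without forming $K$.

The Harmonic Decomposition Factorization (HDF) of \citet{rd} does this in time linear in $N$. It replaces $\kappa$ by an even polynomial, separates the resulting kernel into angular and radial parts, and compresses the radial parts on the data. Their paper has no numbered theorem. We take its main theorem to be the four claims of its Section~3: the explicit expansion, the rank after compression, the error bound, and the running time.

The longest part of their proof concerns the expansion. It applies the multinomial theorem, makes eight interchanges of summation and three changes of index, and quotes both the formula for a power in the Gegenbauer basis and the addition theorem for hyperspherical harmonics. Each coefficient emerges as a double sum. The rest of the analysis quotes a uniform bound for Gegenbauer polynomials and a fast $QR$ factorization of Vandermonde matrices.

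\subsection{Contributions}
We prove all four claims without those ingredients. Our derivation of the expansion consists of one Gaussian integral and one use of Parseval's identity. It requires only that harmonic polynomials have the mean value property and supply an orthonormal basis on the sphere. We also bound the compression error in the spectral norm, remove the factor $\sqrt N$ from the entrywise bound, and treat $d=2$ along with all higher dimensions. Two side statements of \citet{rd} are false as printed: a count is off by one, and a smoothness hypothesis is missing. Remarks~\ref{rem:rank} and~\ref{rem:cheb} give counterexamples and the correct versions.

\section{Prior Work}
The closest derivations expand in monomials first. \citet{wld} combine a Chebyshev approximation with a multinomial expansion and obtain $\binom{q+d+2}{d+2}$ separable terms for degree $q$ in the squared distance. They do not obtain the harmonic structure that the HDF compresses. \citet{fkt} for isotropic kernels and \citet{hza} for dot-product and Gaussian kernels obtain that structure by converting powers of a cosine to Gegenbauer polynomials, as \citet{rd} do. The bookkeeping on this route can be shortened if one only wants to know that coefficients exist. One still needs the conversion to compute them and the addition theorem to separate the variables.

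Our ingredients are classical. Expansions of powers of the distance, which contain \eqref{eq:power} in another form, appear in \citet{sack} for $d=3$ and in \citet{cohl} for general dimension. Identity \eqref{eq:power} is also a Taylor coefficient of Gegenbauer's addition theorem for Bessel functions \citep[\S11.4]{watson}, and our Parseval step is a polynomial version of the familiar plane-wave proof of that theorem. Lemma~\ref{lem} is equivalent to the known harmonic expansion of a power of a linear form \citep[Eq.~(6)]{bs}. We prove it by the standard mean value argument for Hecke's identity \citep[cf.][Ch.~IV]{sw}. Representing a radial kernel as an average of one-dimensional kernels is the idea behind turning bands \citep{matheron} and slicing \citep{hertrich}, where the average is approximated using finitely many directions. None of these results is assumed below. What we add is the observation that this circle of ideas gives the HDF directly, with its coefficients and ranges of summation.

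\section{Methods}
\subsection{Overview}
After stating the result, we compute the harmonic coefficients of $\omega\mapsto(x^T\omega)^n$ and pair them to obtain the expansion. Evaluating the expansion on the data gives a matrix identity from which the rank and the error can be read off. We finish by counting operations.

\subsection{Methodology}
Let $d\ge2$ and let $\kappa$ be continuous. Rescale the data and the argument of $\kappa$ so that all $\|x_i-y_j\|\le1$. Fix $p=2q\ge2$ and any even polynomial
\[
P(t)=\sum_{j=0}^q c_jt^{2j},\qquad \varepsilon_P\coloneqq\max_{0\le t\le1}|\kappa(t)-P(t)|,
\]
with $c_j\coloneqq0$ for $j>q$. Put $K^P_{ij}\coloneqq P(\|x_i-y_j\|)$. \citet{rd} take $P$ to be the truncated Chebyshev series of $\kappa(|t|)$.

Let $\omega$ be uniformly distributed on the unit sphere $S^{d-1}$. For each $k\ge0$, let $\Upsilon_k^1,\dots,\Upsilon_k^{n_k}$ be a basis of the real homogeneous harmonic polynomials of degree $k$, orthonormal for the inner product $\E[f(\omega)g(\omega)]$. Together these form an orthonormal basis of $L^2(S^{d-1})$ \citep[Ch.~IV, \S2]{sw}. We regard them as polynomials on $\R^d$, so that
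\[
\Upsilon_k^h(x)=\|x\|^k\,\Upsilon_k^h(\hat x),\qquad \hat x\coloneqq x/\|x\|.
\]
When $x=0$, let $\hat x$ be any unit vector and read $0^0$ as $1$. Finally, set
\[
H\coloneqq\sum_{k=0}^qn_k,\qquad
m_j\coloneqq\prod_{i=0}^{j-1}(d+2i),\qquad
w_{k,a}\coloneqq\frac1{2^a\,a!\,m_{k+a}}.
\]

\begin{theorem}\label{thm}
For $0\le k\le q$ and $0\le a,b\le q-k$, define
\[
A^{(k)}_{ab}\coloneqq(-1)^k\,\frac{w_{k,a}\,w_{k,b}}{w_{0,k+a+b}}\,c_{k+a+b},
\qquad
\cR^{(k)}_{ij}\coloneqq\sum_{a,b=0}^{q-k}A^{(k)}_{ab}\,\|x_i\|^{k+2a}\|y_j\|^{k+2b}.
\]
Given $\tau>0$, let $s_k$ be the number of singular values of $\cR^{(k)}$ that exceed $\tau$, and let $s\coloneqq\max_ks_k$.
\begin{enumerate}
\item[(a)] For all $x,y\in\R^d$,
\begin{equation}\label{eq:expansion}
P(\|x-y\|)=\sum_{k=0}^q\sum_{h=1}^{n_k}\Upsilon_k^h(\hat x)\Upsilon_k^h(\hat y)
\sum_{a+b\le q-k}A^{(k)}_{ab}\,\|x\|^{k+2a}\|y\|^{k+2b}.
\end{equation}
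\item[(b)] Algorithm~\ref{alg} returns real $N\times r$ matrices $U,V$, where
$r=\sum_{k=0}^qn_ks_k\le\sum_{k=0}^qn_k(q-k+1)$.
\item[(c)] They satisfy $\|K^P-UV^T\|_2\le H\tau$, and hence
\begin{equation}\label{eq:error}
\max_{i,j}|K_{ij}-(UV^T)_{ij}|\le H\tau+\varepsilon_P.
\end{equation}
\item[(d)] Given $P$, and using the standard basis of harmonics, they can be computed in
\[
\mathcal O\big(N(r+Hd+p^2s)+p^4\big)
\]
operations. Multiplying a vector by $UV^T$ then costs $\mathcal O(Nr)$.
\end{enumerate}
\end{theorem}

As in \citet{rd}, we count operations on real numbers and charge $\mathcal O(n^3)$ for an SVD or symmetric eigendecomposition of order at most $n$. The next four subsections prove the four parts in turn.

\subsection{Analytic Expansion}
Write $e_n(x)\coloneqq(x^T\omega)^n/n!$, a function of $\omega$ on the sphere. Its harmonic coefficients are as follows.

\begin{lemma}\label{lem}
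If $\Upsilon$ is a homogeneous harmonic polynomial of degree $k$, then
\[
\E[e_n(x)\Upsilon(\omega)]=
\begin{cases}
w_{k,a}\|x\|^{2a}\,\Upsilon(x)&\text{if $n=k+2a$ for an integer $a\ge0$},\\
0&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $g$ be a standard Gaussian vector in $\R^d$. Completing the square and then using the mean value property on spheres centered at $tx$ gives
\[
\E\big[e^{t\,x^Tg}\,\Upsilon(g)\big]
=e^{t^2\|x\|^2/2}\,\E[\Upsilon(tx+g)]
=e^{t^2\|x\|^2/2}\,t^k\,\Upsilon(x).
\]
The left side may be expanded termwise in $t$, since $e^{|t|\|x\|\|g\|}|\Upsilon(g)|$ is integrable. Writing $g=\|g\|\omega$ with independent factors, we see that its coefficient of $t^n$ is $\E\|g\|^{n+k}\cdot\E[e_n(x)\Upsilon(\omega)]$. On the right, the coefficient is $\|x\|^{2a}\Upsilon(x)/(2^aa!)$ if $n=k+2a$, and zero otherwise. In the first case $\E\|g\|^{n+k}$ is the chi-square moment $m_{k+a}$.
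\end{proof}

We now use, in order, the lemma with $\Upsilon=1$, the binomial theorem, and Parseval's identity:
\begin{align}
w_{0,j}\|x-y\|^{2j}
&=\E[e_{2j}(x-y)]
=\sum_{n+n'=2j}(-1)^{n'}\,\E[e_n(x)\,e_{n'}(y)]\nonumber\\
&=\sum_{k+a+b=j}(-1)^kw_{k,a}w_{k,b}\,\|x\|^{2a}\|y\|^{2b}\sum_{h=1}^{n_k}\Upsilon_k^h(x)\Upsilon_k^h(y).\label{eq:power}
\end{align}
In the last step, the lemma shows that degree $k$ contributes only when $n=k+2a$ and $n'=k+2b$. For such terms, $n+n'=2j$ means $k+a+b=j$, and $(-1)^{n'}=(-1)^k$. Multiplying \eqref{eq:power} by $c_j/w_{0,j}$ and summing over $j\le q$ proves~(a).

\begin{remark}
This is the expansion of \citet{rd}. The two radial exponents in \eqref{eq:expansion} are at least $k$, have the parity of $k$, and sum to at most $p$, exactly as theirs do. Orthogonality in the angles and independence of the powers of the radii determine the coefficients uniquely. Thus $A^{(k)}_{ab}$ is their $\mathcal T''_{k,k+2b,k+2a}$ when the harmonics are normalized alike, and the matrices $\cR^{(k)}$ are theirs too.
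\end{remark}

\subsection{Data-Dependent Compression}
Let $D_{k,h}$ and $D'_{k,h}$ be the $N\times N$ diagonal matrices with entries $\Upsilon_k^h(\hat x_i)$ and $\Upsilon_k^h(\hat y_j)$, respectively. On the data, \eqref{eq:expansion} reads
\begin{equation}\label{eq:matrix}
K^P=\sum_{k=0}^q\sum_{h=1}^{n_k}D_{k,h}\,\cR^{(k)}D'_{k,h},
\qquad
\cR^{(k)}=W_XA^{(k)}W_Y^T,
\end{equation}
where, for each $k$, $(W_X)_{ia}\coloneqq\|x_i\|^{k+2a}$ and $(W_Y)_{jb}\coloneqq\|y_j\|^{k+2b}$.

Discard the singular values of $\cR^{(k)}$ that are at most $\tau$, and write the remaining matrix as $\bar X^{(k)}(\bar Y^{(k)})^T$ with $s_k$ columns in each factor. Form $U$ by placing the blocks $D_{k,h}\bar X^{(k)}$ side by side, and form $V$ likewise from the blocks $D'_{k,h}\bar Y^{(k)}$. Each has $\sum_kn_ks_k$ columns. Since $A^{(k)}$ has order $q-k+1$, we have $s_k\le q-k+1$. This proves~(b).

\begin{algorithm}[t]
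\caption{The HDF of \citet{rd}, with the coefficients of Theorem~\ref{thm}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: points $x_i,y_j$, coefficients $c_0,\dots,c_q$, threshold $\tau$
\STATE $U,V\gets$ matrices with $N$ rows and no columns
\FOR{$k=0,\dots,q$}
\STATE $\bar X^{(k)},\bar Y^{(k)}\gets$ factors of the SVD of $W_XA^{(k)}W_Y^T$ truncated at $\tau$ \quad (Section~\ref{sec:cost})
\FOR{$h=1,\dots,n_k$}
\STATE append $D_{k,h}\bar X^{(k)}$ to $U$ and $D'_{k,h}\bar Y^{(k)}$ to $V$
\ENDFOR
\ENDFOR
\STATE \textbf{return} $U,V$
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:rank}
\citet{rd} print $q-k$ in place of $q-k+1$, although their radial sum also has $q-k+1$ terms. For $\kappa(t)=P(t)=t^2$, the printed count would give $r\le1$ for every $\tau$. But the squared-distance matrix of two distinct points has rank two, so this contradicts the error bound as $\tau\to0$.
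\end{remark}

\subsection{Error}
The sum $\sum_h\Upsilon_k^h(\omega)^2$ is unchanged by an orthogonal change of basis, and rotating $\omega$ induces such a change. The sum is therefore constant on the sphere and equals its mean $n_k$. In matrix form,
\[
\sum_hD_{k,h}^2=\sum_h(D'_{k,h})^2=n_kI.
\]
Put $E_k\coloneqq\cR^{(k)}-\bar X^{(k)}(\bar Y^{(k)})^T$, so that $\|E_k\|_2\le\tau$. For unit vectors $u,v\in\R^N$, we apply \eqref{eq:matrix} and then Cauchy--Schwarz in $h$, as in Schur's classical bound for entrywise products:
\[
|u^T(K^P-UV^T)v|
=\Big|\sum_{k,h}(D_{k,h}u)^TE_k(D'_{k,h}v)\Big|
\le\tau\sum_{k,h}\|D_{k,h}u\|\,\|D'_{k,h}v\|
\le\tau\sum_{k=0}^qn_k=H\tau.
\]
Taking coordinate vectors for $u,v$ and using $|K_{ij}-K^P_{ij}|\le\varepsilon_P$ gives \eqref{eq:error}. This proves~(c).

\begin{remark}
The bound of \citet{rd} is $\sqrt N\,\mathcal C_{p/2}\tau$ plus the Chebyshev error. Their constant $\mathcal C_{p/2}$ is the value of $\sum_{k\le q}\sum_h\Upsilon_k^h(\omega)^2$, which is $H$ in our normalization. Normalizing by surface measure instead multiplies $\cR^{(k)}$ and $\tau$ by the area of the sphere and divides $\mathcal C_{p/2}$ by it. In either convention, \eqref{eq:error} saves the factor $\sqrt N$.
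\end{remark}

\begin{remark}\label{rem:cheb}
To meet a tolerance $\varepsilon$, choose $P$ with $\varepsilon_P\le\varepsilon/2$ and take $\tau=\varepsilon/(2H)$. Neither choice depends on $N$. Such a $P$ exists for every continuous $\kappa$, by the Weierstrass theorem applied to $\kappa(\sqrt t)$.

For the Chebyshev choice we use two one-dimensional facts. The Chebyshev series of a Lipschitz function on $[-1,1]$ converges uniformly \citep[Thm.~3.1]{trefethen}, which covers continuous piecewise smooth kernels. Also, if $f\in C^{p+1}[-1,1]$, its series truncated at degree $p$ has uniform error at most $\max|f^{(p+1)}|/(2^p(p+1)!)$ \citep{eppt}. This second fact, which \citet{rd} also quote, gives their estimate
\begin{equation}\label{eq:cheb}
\varepsilon_P\le\frac{\max_{0\le t\le1}|\kappa^{(p+1)}(t)|}{2^p\,(p+1)!}
\qquad\text{provided that }\kappa(|t|)\in C^{p+1}[-1,1].
\end{equation}
They omit the proviso, but smoothness on $[0,1]$ is not enough. For $\kappa(t)=t$ the right side vanishes, yet no even polynomial equals $t$ on $[0,1]$. Theorem~\ref{thm} itself needs no smoothness.
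\end{remark}

\subsection{Complexity}\label{sec:cost}
We must compute the truncated SVD of $\cR^{(k)}$ without forming that matrix. Tabulate the powers $\|x_i\|^n$ for $n\le2p$ and the sums $\mu_j\coloneqq\sum_i\|x_i\|^{2j}$ for $j\le p$, and do the same for the second dataset. This costs $\mathcal O(N(d+p))$ and supplies the Gram matrices for every $k$ at once, because
\[
(W_X^TW_X)_{ab}=\mu_{k+a+b}.
\]
Fix $k$. If either Gram matrix vanishes, then $\cR^{(k)}=0$ and there is nothing to compute. Otherwise we orthonormalize in the usual way. Diagonalize $W_X^TW_X=Q\Lambda Q^T$, keeping only the positive eigenvalues, and put
\[
B_X\coloneqq Q\Lambda^{-1/2},\qquad S_X\coloneqq\Lambda^{1/2}Q^T.
\]
Then $W_XB_X$ has orthonormal columns. Moreover $W_X=W_XB_XS_X$, since $QQ^T$ projects onto the row space of $W_X$. Define $B_Y,S_Y$ in the same way. An SVD $S_XA^{(k)}S_Y^T=L\Sigma J^T$ now gives the SVD
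\[
\cR^{(k)}=(W_XB_XL)\,\Sigma\,(W_YB_YJ)^T.
\]
We obtain $\bar X^{(k)}$ by multiplying $W_X$ by the first $s_k$ columns of $B_XL\Sigma^{1/2}$, and $\bar Y^{(k)}$ by multiplying $W_Y$ by the first $s_k$ columns of $B_YJ\Sigma^{1/2}$.

For each $k$, these last two products cost $\mathcal O(Nps_k)$ and all the small matrices cost $\mathcal O(p^3)$. Summing over $k$ gives $\mathcal O(Np^2s+p^4)$. Evaluating the harmonics costs $\mathcal O(NHd)$ (Appendix~\ref{app:eval}), which absorbs the initial tables because $H\ge p+1$. Filling in $U$ and $V$ costs $\mathcal O(Nr)$, as does computing $U(V^Tz)$ for a vector $z$. This proves~(d) and completes the proof of Theorem~\ref{thm}.\qed

\begin{remark}
Converting Chebyshev coefficients to the $c_j$ costs $\mathcal O(p^2)$. If only values of $\kappa$ are available, one can instead interpolate $\kappa(|t|)$ at the $p+1$ Chebyshev zeros at the same cost. The interpolant is even by symmetry, and it satisfies \eqref{eq:cheb} by the Lagrange remainder formula.
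\end{remark}

\begin{remark}
If the two datasets coincide, then $S_XA^{(k)}S_X^T$ is symmetric. Keeping its eigenvalues of modulus greater than $\tau$ gives the same approximation in the form $UDU^T$, with $U$ real and $D$ real and diagonal. The kernel need not be positive definite.
\end{remark}

\subsection{Limitations}
Like the original analysis, ours assumes exact arithmetic. Forming a Gram matrix squares the condition number, so an implementation may prefer ordinary $QR$ factorizations of $W_X$ and $W_Y$. These give the same approximation at an additional cost of $\mathcal O(Np^3)$. The number $H$ still grows like $d^q$ for fixed $q$, so the method remains one for moderate dimension.

\section{Examples}
The first cases of \eqref{eq:power} can be checked by hand. Put $u=\|x\|^2$, $v=\|y\|^2$, and $Z_k=\sum_h\Upsilon_k^h(x)\Upsilon_k^h(y)$, so that
\[
Z_0=1,\qquad Z_1=d\,x^Ty,\qquad Z_2=\frac{d(d+2)}2\Big((x^Ty)^2-\frac{uv}d\Big).
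\]
For $j=1$ and $j=2$, identity \eqref{eq:power} reads
\begin{align*}
\|x-y\|^2&=u+v-\frac2dZ_1,\\
\|x-y\|^4&=u^2+\Big(2+\frac4d\Big)uv+v^2-\frac4d(u+v)Z_1+\frac8{d(d+2)}Z_2.
\end{align*}
The right sides reduce to $u+v-2x^Ty$ and its square, as they should.

\section{Conclusion}
The expansion behind the HDF is Parseval's identity applied to powers of two linear forms. The degree and parity restrictions, the separation of $x$ from $y$, and the values of the coefficients all come from Lemma~\ref{lem}. The bounds on rank, error, and running time then follow by elementary linear algebra. The formula for $A^{(k)}$ also shows that it is a diagonally scaled Hankel matrix, which may be useful in studying the decay of the radial singular values.

\begin{thebibliography}{99}
\bibitem[Bezubik and Strasburger(2006)]{bs}
A.~Bezubik and A.~Strasburger. A new form of the spherical expansion of zonal functions and Fourier transforms of $SO(d)$-finite functions. \emph{SIGMA}, 2:033, 2006.

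\bibitem[Cohl(2013)]{cohl}
H.~S. Cohl. On a generalization of the generating function for Gegenbauer polynomials. \emph{Integral Transforms and Special Functions}, 24, 2013. arXiv:1105.2735.

\bibitem[Dai and Xu(2013)]{dx}
F.~Dai and Y.~Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.

\bibitem[Elliott et~al.(1987)]{eppt}
D.~Elliott, D.~F. Paget, G.~M. Phillips, and P.~J. Taylor. Error of truncated Chebyshev series and other near minimax polynomial approximations. \emph{Journal of Approximation Theory}, 50:49--57, 1987.

\bibitem[Han et~al.(2022)]{hza}
I.~Han, A.~Zandieh, and H.~Avron. Random Gegenbauer features for scalable kernel methods. arXiv:2202.03474, 2022.

\bibitem[Hertrich(2024)]{hertrich}
J.~Hertrich. Fast kernel summation in high dimensions via slicing and Fourier transforms. arXiv:2401.08260, 2024.

\bibitem[Matheron(1973)]{matheron}
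G.~Matheron. The intrinsic random functions and their applications. \emph{Advances in Applied Probability}, 5:439--468, 1973.

\bibitem[Ryan et~al.(2021)]{fkt}
J.~P. Ryan, S.~Ament, C.~P. Gomes, and A.~Damle. The fast kernel transform. arXiv:2106.04487, 2021.

\bibitem[Ryan and Damle(2022)]{rd}
J.~P. Ryan and A.~Damle. Linear time kernel matrix approximation via hyperspherical harmonics. arXiv:2202.03655, 2022.

\bibitem[Sack(1964)]{sack}
R.~A. Sack. Generalization of Laplace's expansion to arbitrary powers and functions of the distance between two points. \emph{Journal of Mathematical Physics}, 5:245--251, 1964.

\bibitem[Stein and Weiss(1971)]{sw}
E.~M. Stein and G.~Weiss. \emph{Introduction to Fourier Analysis on Euclidean Spaces}. Princeton University Press, 1971.

\bibitem[Trefethen(2013)]{trefethen}
L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

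\bibitem[Wang et~al.(2017)]{wld}
R.~Wang, Y.~Li, and E.~Darve. On the numerical rank of radial basis function kernels in high dimension. arXiv:1706.07883, 2017.

\bibitem[Watson(1944)]{watson}
G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, second edition, 1944.
\end{thebibliography}

\appendix
\section{Counting the Harmonics}
The standard dimension formula $n_k=\binom{k+d-1}{k}-\binom{k+d-3}{k-2}$, in which the second term is zero for $k<2$ \citep[Ch.~IV, \S2]{sw}, says that $\sum_kn_kt^k=(1+t)/(1-t)^{d-1}$. Dividing once or twice by $1-t$ and reading off the coefficient of $t^q$ evaluates the two sums in Theorem~\ref{thm}:
\[
H=\binom{q+d-1}{d-1}+\binom{q+d-2}{d-1},
\qquad
\sum_{k=0}^qn_k(q-k+1)=\binom{q+d}{d}+\binom{q+d-1}{d}.
\]
In particular, $H=2q+1$ for $d=2$, and $H\ge(q+1)^2$ for $d\ge3$.

\section{Evaluating the Harmonics}\label{app:eval}
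\citet{rd} take the cost $\mathcal O(d)$ per harmonic and point as given. We recall why it holds, since this is the only place where a particular basis matters. In polar angles $\theta_1,\dots,\theta_{d-1}$, the standard basis of degree $k$ consists of the products
\[
\psi(\ell_1\theta_1)\prod_{i=2}^{d-1}(\sin\theta_i)^{\ell_{i-1}}\,
C^{(\ell_{i-1}+(i-1)/2)}_{\ell_i-\ell_{i-1}}(\cos\theta_i),
\qquad 0\le\ell_1\le\dots\le\ell_{d-1}=k,
\]
with each factor normalized separately \citep[\S1.5]{dx}. Here $\psi$ is cosine or, if $\ell_1>0$, sine, and $C^{(\lambda)}_n$ is a Gegenbauer polynomial.

At a given point, the sines and cosines of the angles cost $\mathcal O(d)$. The three-term recurrences then tabulate all the normalized factors in $\mathcal O(q+(d-2)q^2)=\mathcal O(Hd)$ operations. Each of the $H$ harmonics is a product of $d-1$ entries of this table, so the total over both datasets is $\mathcal O(NHd)$.

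\end{document}
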